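# The Limits of Sensitivity Alignment: Augmented Lagrangian Differentiation Can Return Any Jacobian on Degenerate Convex Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization layer solved by the augmented Lagrangian method can be differentiated cheaply through its last subproblem. Chen et al. (2026) proved that this derivative approaches the true sensitivity as the iterates converge and the penalty grows. They assume linearly independent active constraint gradients (LICQ), second-order sufficiency (SOSC) and strict complementarity. We show that these assumptions cannot simply be dropped, even for convex problems and almost every parameter.

For arbitrary smooth maps $S$ and $M$, we construct a layer with output $S(\theta)$ that has a convex quartic objective and linear constraints, and satisfies LICQ and SOSC. With zero initial multiplier and exact subproblem solves, the backward pass returns exactly $M(\theta)$ as its Jacobian. This holds at every $\theta$, for every penalty sequence bounded away from zero, from the second outer iteration on. Truncated unrolling and working-set KKT differentiation return the same matrix, although all the linear systems are nonsingular. Two variants violate SOSC or LICQ instead. For bounded penalties, a similar failure occurs for an open set of initial multipliers.

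We also prove an error bound for semialgebraic problems at generic parameters. It requires the subproblem to be nondegenerate, but needs no regularity at the solution. Our construction attains it up to a constant factor.

## 1 Introduction

Optimization layers let a learning system enforce constraints through a solver and still be trained by gradient descent (Amos and Kolter, 2017). The solver `lapanda` of Chen et al. (2026) uses the augmented Lagrangian method (ALM) in the forward pass. Its backward pass freezes the multiplier and differentiates only the last subproblem. Their sensitivity alignment theorem bounds the resulting error by $O(\rho^{-1})+O(\epsilon)$, where $\rho$ is the penalty and $\epsilon$ is the primal-dual error. The theorem assumes LICQ, SOSC and strict complementarity.

There are two reasons to hope for more. First, the forward method converges locally under SOSC alone (Fernández and Solodov, 2012), and Chen et al. report successful learning on an obstacle problem that violates LICQ. Second, derivatives of semialgebraic smoothing schemes are asymptotically correct at almost every parameter (Schechtman, 2024). One might therefore expect degeneracy to harm only a null set of parameters, or at least to reveal itself through a singular linear system. Both expectations are false. Our contributions are as follows.

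- **Arbitrary Misalignment.** We construct convex layers on which the output and the computed Jacobian are prescribed independently at every parameter (Theorems 1 and 2). The result is for exact solves from a zero multiplier and penalties bounded away from zero. One variant lacks only strict complementarity, and one lacks only SOSC. The third lacks LICQ; it has strictly complementary multipliers, although ALM converges to a different one.
- **Open Sets of Initializations.** For any given upper bound on the penalties, a modified layer fails for all initial multipliers near zero. This covers the penalty rule of `lapanda` (Theorem 3).
- **An Error Bound without Regularity at the Solution.** For semialgebraic problems, generic parameters and nondegenerate subproblems, we bound the error through the sensitivity of the subproblem to its multiplier (Theorem 4). The bound shows that our construction has the lowest possible polynomial degree among convex problems with affine constraints, in the regime of growing penalties.
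- **Consequences for Learning.** On these layers, training can follow any smooth vector field that vanishes at the teacher parameter. On a one-dimensional model of the obstacle constraint of Chen et al., geometric penalties give an error of order $\rho^{-1/3}$.

## 2 Related Work

Estimating sensitivities by penalty methods goes back to Fiacco (1976), under the same three assumptions. Jittorntrum (1984) obtained directional differentiability of the solution without strict complementarity by assuming the strong form of SOSC. Among recent methods, Linghu et al. (2026) prove consistency of a smoothed penalty for strictly convex quadratic programs under LICQ and strict complementarity. Zuliani et al. (2025) regularize degenerate problems at an exact solution, and prove consistency under LICQ and strong SOSC.

A second line of work studies derivatives at approximate solutions. Blondel et al. (2022) bound the Jacobian error when the implicit system is uniformly invertible. Bolte et al. (2023) show that differentiating only the last step is asymptotically exact for superlinearly convergent $C^1$ iteration maps. Schechtman (2024) replaces such regularity by definability, for families indexed by one scalar. His result does not cover ALM, whose frozen multiplier is a vector that depends on $\theta$.

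The closest negative result is due to Bolte et al. (2021). They exhibit cycling and Lorenz-like training when the invertibility condition of implicit differentiation fails. The idea of encoding a vector field in a degenerate layer is theirs. In our construction the matrices are invertible at every iterate, SOSC can hold, and the wrong Jacobian is given by an exact identity. Table 1 compares these results.

**Table 1.** Results on approximate sensitivities.

| Source | Hypothesis | Conclusion |
|---|---|---|
| Chen et al. (2026) | LICQ, SOSC, strict complementarity | Error $O(\rho^{-1}+\epsilon)$ |
| Bolte et al. (2023) | Superlinear $C^1$ iteration | Last step is asymptotically exact |
| Schechtman (2024) | Definable one-parameter family | Correct limit almost everywhere |
| Bolte et al. (2021) | Singular implicit system | Pathological training |
| Theorem 2 | Convex, LICQ, SOSC, nonsingular systems, $\lambda_0=0$ | Any Jacobian, at every $\theta$ |
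| Theorem 4 | Semialgebraic, nondegenerate subproblem | Error bound at generic $\theta$ |

## 3 Problem Formulation

For $\theta\in\mathbb R^p$, consider

$$
\min_{u\in\mathbb R^{n_u}}\ \ell(u,\theta)\quad\text{s.t.}\quad G(u,\theta)\in\mathcal D:=\{0\}^{n_c}\times\mathbb R_-^{n_h}. \tag{P}
$$

This is the problem of Chen et al. without an additional simple constraint set. SOSC means that the Hessian of the Lagrangian is positive on the nonzero vectors of the critical cone.

**Forward pass.** Let $\psi_\rho(u;\theta,\lambda)=\ell(u,\theta)+\frac\rho2\operatorname{dist}^2(G(u,\theta)+\lambda/\rho,\mathcal D)$. For $r=0,1,\dots$, ALM computes

$$
\begin{aligned}
u_{r+1}&\in\operatorname*{argmin}_u\psi_{\rho_r}(u;\theta,\lambda_r),\\
s_{r+1}&=G(u_{r+1},\theta)-\Pi_{\mathcal D}\big(G(u_{r+1},\theta)+\lambda_r/\rho_r\big),\\
\lambda_{r+1}&=\lambda_r+\rho_rs_{r+1}.
\end{aligned}\tag{1}
$$

All subproblems are solved exactly. The penalty rule of `lapanda` multiplies $\rho_r$ by $\tau>1$ when $\|s_{r+1}\|>\kappa_{\rm dec}\|s_r\|$, and keeps it otherwise. We also allow other penalty sequences.

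**Regular points.** Given $(\theta,\lambda,\rho,u)$, let $\lambda^+$ be the updated multiplier in (1). The *working set* $I$ consists of the equalities and the inequalities with $\lambda_i+\rho G_i>0$. With $\lambda^+$ held fixed, put

$$
H=\nabla^2_{uu}(\ell+\lambda^{+\top}G),\quad B=\nabla^2_{u\theta}(\ell+\lambda^{+\top}G),\quad A=\nabla_uG_I,\quad W=H+\rho A^\top A.
$$

The point is *regular* if:

- $\ell$ and $G$ are $C^2$ near $(u,\theta)$, and $\nabla_u\psi_\rho=0$;
- $\lambda_i+\rho G_i\ne0$ for every inequality;
- $W\succ0$.

At a regular point, the implicit function theorem makes $u$ a local $C^1$ function of $(\theta,\lambda,\rho)$, with

$$
J:=\partial_\theta u=-W^{-1}(B+\rho A^\top\nabla_\theta G_I),\qquad E:=\partial_\lambda u,\qquad \partial_\rho u=E(\lambda^+-\lambda)/\rho. \tag{2}
$$

The columns of $E$ indexed by $I$ form $-W^{-1}A^\top$, and the other columns vanish. We write $J_r$ and $E_r$ for the values at $(\theta,\lambda_r,\rho_r,u_{r+1})$.

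**Backward passes.** We consider three estimates of $D_\theta u^\star$.

1. The *final-subproblem derivative* is $J_r$. This is the estimate used by `lapanda`.
2. *Unrolling from step $k\le r$* differentiates steps $k,\dots,r$, with $\lambda_k$ and the penalties frozen. It is *truncated* if $k\ge1$.
3. *Working-set KKT differentiation*, with regularization $\kappa\ge0$, solves at $(u_{r+1},\lambda_{r+1})$

$$
\begin{bmatrix}H&A^\top\\A&-\kappa\,\mathrm{Id}\end{bmatrix}\begin{bmatrix}\dot u\\\dot\lambda\end{bmatrix}=-\begin{bmatrix}B\\\nabla_\theta G_I\end{bmatrix}. \tag{3}
$$

The choice $\kappa=1/\rho_r$ gives $J_r$.

## 4 Limits of Sensitivity Alignment

Section 4.1 constructs the layer and solves its forward pass. Section 4.2 computes its backward pass. Section 4.3 gives the general error bound.

### 4.1 Forward Pass: A Convex Layer with an Exact Output

Fix smooth maps $S:\mathbb R^p\to\mathbb R^n$ and $M:\mathbb R^p\to\mathbb R^{n\times p}$. For a scalar $\vartheta$, put $\alpha=2\arctan\vartheta$ and define the orthonormal frame

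$$
a=\big(\tfrac35,\tfrac45\cos\alpha,\tfrac45\sin\alpha\big),\quad b=(0,-\sin\alpha,\cos\alpha),\quad c=\big(\tfrac45,-\tfrac35\cos\alpha,-\tfrac35\sin\alpha\big).
$$

Its entries are rational in $\vartheta$. With $e=(1,0,0)$ and $\omega(\vartheta)=8/(5(1+\vartheta^2))$,

$$
e=\tfrac35a+\tfrac45c,\qquad a'=\omega b,\qquad a^\top b'=-\omega. \tag{4}
$$

For $L\ge1$, define

$$
F_L(\sigma,z,w)=\tfrac L2\sigma^2+z^2-\sigma zw+\tfrac14(\sigma^2+z^2+w^2)^2 .
$$

The decision variable is $u=(x,y,w,t)$, where $x\in\mathbb R^n$ is the output of the layer. The other variables form $p$ blocks $(y_j,w_j,t_j)\in\mathbb R^3\times\mathbb R\times\mathbb R$. Set

$$
\sigma_j=a(\theta_j)^\top y_j,\qquad z_j=b(\theta_j)^\top y_j,\qquad K=(D_\theta S-M)\operatorname{diag}\big(\omega(\theta_j)^{-1}\big).
$$

The objective is

$$
\ell(u,\theta)=\tfrac12\|x-S(\theta)-K(\theta)w\|^2+\sum_{j=1}^p\Big[F_L(\sigma_j,z_j,w_j)+\tfrac12(t_j-\sigma_j)^2-e^\top y_j\Big]. \tag{5}
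$$

We impose $y_j=0$ for all $j$, together with one of three sets of inequalities:

$$
\text{(A)}\ \ \pm w_j\le t_j,\qquad\qquad \text{(B)}\ \ \text{none},\qquad\qquad \text{(C)}\ \ \pm w_j\le e^\top y_j .
$$

All constraints are linear and independent of $\theta$. Let $\lambda^\star$ assign $e$ to each constraint $y_j=0$ and zero to each inequality.

**Theorem 1 (Well-posedness and convergence).** The following hold for every $\theta\in\mathbb R^p$ and each variant.

(i) The objective is a convex quartic polynomial in $u$. The unique solution is $u^\star=(S(\theta),0,0,0)$, and $\lambda^\star$ is a multiplier. Moreover:

- in (A), LICQ and SOSC hold, and strict complementarity fails;
- in (B), LICQ and strict complementarity hold, and SOSC fails;
- in (C), SOSC holds at every multiplier, all multipliers other than those with a zero inequality component are strictly complementary and such multipliers exist, and LICQ fails.

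(ii) Let $L=1$, $\lambda_0=0$ and $\inf_r\rho_r>0$. Every subproblem has a unique minimizer, which is regular and satisfies all inequalities strictly. Define $\delta_0=3/5$ and positive numbers $\bar\sigma_{r+1},\delta_{r+1}$ by

$$
(1+\rho_r)\bar\sigma_{r+1}+\bar\sigma_{r+1}^3=\delta_r,\qquad \delta_{r+1}=\bar\sigma_{r+1}+\bar\sigma_{r+1}^3 .
$$

Then $x_{r+1}=S(\theta)$ for all $r\ge0$. For $r\ge1$, the inequality components of $\lambda_r$ vanish, its $j$th equality block is $e-\delta_ra(\theta_j)$, and $u_{r+1}$ satisfies

$$
y_j=\bar\sigma_{r+1}a(\theta_j),\qquad w_j=0,\qquad t_j=\bar\sigma_{r+1}. \tag{6}
$$

Finally, $\delta_{r+1}\le2\delta_r/(2+\rho_r)$, so $(u_r,\lambda_r)\to(u^\star,\lambda^\star)$.

*Proof.* See Appendix A.1.

The output is thus exact at every iteration. The multipliers converge at least linearly, and superlinearly if $\rho_r\to\infty$.

### 4.2 Backward Pass: Arbitrary Misalignment

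By Theorem 1, the multiplier error in block $j$ points along $a(\theta_j)$. If the multiplier is frozen while $\theta_j$ moves, the frame turns away from it, and $z_j/\sigma_j$ changes to first order. Stationarity in $w_j$ gives $w_j\approx z_j/\sigma_j$. The variable $w_j$ therefore measures an angle, and this angle does not shrink with the residual.

**Theorem 2 (Arbitrary misalignment).** Take any variant with $L=1$, $\lambda_0=0$ and $\inf_r\rho_r>0$. For every $\theta\in\mathbb R^p$ and every $r\ge1$, the $x$-block of each of the following equals $M(\theta)$:

(i) the final-subproblem derivative $J_r$;

(ii) unrolling from step $k$, for every $1\le k\le r$;

(iii) the solution of (3), which is unique, for every $\kappa\ge0$.

In contrast, the true Jacobian is $D_\theta S(\theta)$. It is returned exactly by full unrolling ($k=0$) and by the quadratic penalty derivative $J_0$.

*Proof.* See Appendix A.2.

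**Remark 1 (Refinement and validation).** Chen et al. propose enlarging the penalty in the backward pass, with or without solving the subproblem again. The first option is another penalty sequence, and the second is (3) with a smaller $\kappa$. Both still return $M(\theta)$. A comparison against the working-set KKT system at the returned point reports zero error.

**Remark 2 (Active-set identification).** In (A) and (C), declaring the nearly active inequalities active, as in Facchinei et al. (1998), forces $\dot w=0$ and repairs the derivative. In (B) there are no inequalities, so no such rule can help.

The exact identity relies on the zero initialization. If $L$ is larger, the misleading direction attracts nearby runs.

**Theorem 3 (An open set of initial multipliers).** Fix $\bar\rho\ge1$, and take variant (A) with $L=25+4\sqrt{\bar\rho}$. Put $N=L+1+\bar\rho$. For every $\theta$, every $\|\lambda_0\|<1/(4N^2)$ and every sequence $\rho_r\in[1,\bar\rho]$, the iterates are regular and converge to $(u^\star,\lambda^\star)$. The $x$-block of $J_r$ satisfies

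$$
J_r^x-D_\theta S=\frac{L+\rho_r}{1+\rho_r}\,(M-D_\theta S)+o(1)\qquad(r\to\infty). \tag{7}
$$

Given $\rho_0\ge1$, $\tau$ and $\kappa_{\rm dec}$, the penalty rule of `lapanda` stays in $[1,\bar\rho]$ whenever $\bar\rho$ is chosen large enough.

*Proof.* See Appendix A.3.

### 4.3 Error Bound: Alignment without Regularity at the Solution

We now determine what remains of the alignment theorem. A property holds for *generic* $\theta$ if it holds outside a semialgebraic set of dimension less than $p$.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is open and semialgebraic. The functions $\ell$ and $G$ are $C^1$ and semialgebraic on $\mathbb R^{n_u}\times\Theta$. The map $u^\star$ is a semialgebraic selection of local solutions of (P) on $\Theta$.

**Theorem 4 (Generic error bound).** Suppose Assumption 1 holds, and let $\hat\lambda:\Theta\to\mathbb R^{n_c+n_h}$ be any semialgebraic map. For generic $\theta$, the maps $u^\star$ and $\hat\lambda$ are differentiable at $\theta$, and there is $C(\theta)<\infty$ such that every regular point $(\theta,\lambda,\rho,u)$ satisfies

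$$
\|J+E\,D_\theta\hat\lambda-D_\theta u^\star\|\le C(\theta)\Big(\|u-u^\star\|+\|E\|\big(\|\lambda-\hat\lambda\|+\|\lambda^+-\lambda\|\big)\Big). \tag{8}
$$

*Proof.* See Appendix A.4.

The constant is uniform in $\lambda$ and $\rho$, and KKT multipliers need not exist. Under the assumptions of Chen et al., $\|E\|=O(\rho^{-1})$ near the solution. With $\hat\lambda=0$ and bounded multipliers, (8) then recovers their rate at generic parameters.

**Corollary 1 (Convex problems).** Suppose Assumption 1 holds. Suppose also that, for each $\theta$, the objective and inequality functions are convex in $u$, the equalities are affine, and the solution is unique. Let $\mu_r$ be the smallest eigenvalue of $W$ at step $r$. For generic $\theta$, every run with regular iterates has the following properties.

(i) If $\lambda^\star(\cdot)$ is a semialgebraic selection of KKT multipliers, then

$$
\|J_r-D_\theta u^\star\|\le C(\theta)\Big(\|u_{r+1}-u^\star\|+\frac{\|D_\theta\lambda^\star\|+\|\lambda_r-\lambda^\star\|}{\sqrt{\rho_r\mu_r}}\Big). \tag{9}
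$$

(ii) If $\ell(\cdot,\theta)$ is strongly convex and $\rho_r=\rho_0\tau^r$ with $\tau>1$, then $J_r\to D_\theta u^\star$, even when no multiplier exists.

(iii) If $\ell(\cdot,\theta)$ is quadratic, $G(\cdot,\theta)$ is affine, $u_r\to u^\star$, $(\lambda_r)$ is bounded and $\rho_r\to\infty$, then $J_r\to D_\theta u^\star$.

*Proof.* See Appendix A.5.

**Remark 3 (Sharpness).** Take polynomial $S$ and $M$ in Theorem 2, and a parameter where $M\neq D_\theta S$. Here $\lambda^\star$ is constant. Appendix A.6 shows that

$$
\|E_r\|\,\|\lambda_r-\lambda^\star\|\asymp1,\qquad\text{and, for a constant penalty,}\qquad \mu_r\asymp\|\lambda_r-\lambda^\star\|^2 .
$$

Thus (8) with $\hat\lambda=\lambda^\star$ is attained up to a constant factor. For constant $\lambda^\star$ and $\rho$, (9) gives generic alignment of convergent runs whenever $\mu_r/\|\lambda_r-\lambda^\star\|^2\to\infty$. The construction lies exactly at this threshold. Its degree is also minimal: a convex polynomial of degree at most three is quadratic, so (iii) applies to it.

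## 5 Examples

### 5.1 Imitation Learning

Let $V$ be any smooth vector field on $\mathbb R^p$ with $V(0)=0$. Write $V(\theta)=Y(\theta)\theta$, where $Y(\theta)=\int_0^1DV(q\theta)\,dq$. Choose $S(\theta)=\theta$ and $M=-Y^\top$ in Theorem 2.

Suppose the teacher parameter is zero and the imitation loss is $\frac12\|x\|^2$. The true outer objective is then $\frac12\|\theta\|^2$. If each forward pass starts from $\lambda_0=0$ and makes at least two outer iterations, the computed gradient is

$$
M(\theta)^\top S(\theta)=-V(\theta).
$$

Gradient descent is therefore exactly Euler's method for $\dot\theta=V(\theta)$. With $V(\theta)=\theta$, the computed and true gradients have cosine $-1$ at every $\theta\ne0$. With the Lorenz field, training integrates the Lorenz system.

### 5.2 Obstacle Avoidance

Chen et al. encode a rectangular obstacle by setting a product of squared hinges to zero. Near one side, away from the corners, this product is a positive multiple of a single squared hinge. The one-dimensional model is

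$$
\min_{u\in\mathbb R}\ \tfrac12(u-\theta)^2\quad\text{s.t.}\quad \max(u,0)^2=0,\qquad\theta>0. \tag{10}
$$

Here $u^\star=0$, so $D_\theta u^\star=0$, and no multiplier exists.

**Proposition 1.** For (10) with $\lambda_0=0$ and any positive penalties, put $\Sigma_r=\sum_{k\le r}\rho_k$. Then

$$
\tfrac13(1+6\theta^2\Sigma_r)^{-1/3}\le J_r\le(1+2\theta^2\Sigma_r)^{-1/3},\qquad \frac{\sqrt{s_{r+1}}}{3\theta}\le J_r\le\frac{\sqrt{s_{r+1}}}{\theta}.
$$

*Proof.* See Appendix A.7.

The derivative converges in this model. With geometric penalties, however, its error has order $\rho_r^{-1/3}$ instead of $\rho_r^{-1}$.

## 6 Conclusion

On a convex layer satisfying LICQ and SOSC, the final-subproblem derivative can be unrelated to the solution map at every parameter. Larger penalties, deeper truncated unrolling and working-set KKT differentiation do not correct it. For semialgebraic problems at generic parameters, the error is controlled by the primal error and by the sensitivity of the subproblem to its multiplier. Our construction attains that bound.

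**Limitations and future work.** First, the examples are designed to be degenerate. They do not contradict the theorem of Chen et al., and they do not show that failure is common in applications. Second, we assume exact subproblem solves, and we treat an open set of initial multipliers only for bounded penalties. Third, the constant in Theorem 4 is not explicit. An effective constant would turn (8) into a practical accuracy test.

## Appendix A: Theoretical Details

We drop the block index when treating one block. We write $F=F_L$ and $R^2=\sigma^2+z^2+w^2$, so that

$$
F_\sigma=(L+R^2)\sigma-zw,\qquad F_z=(2+R^2)z-\sigma w,\qquad F_w=R^2w-\sigma z. \tag{11}
$$

### A.1 Proof of Theorem 1

**Claim (i).** The Hessian of $R^4/4$ is at least $R^2\,\mathrm{Id}$. Hence the Hessian form of $F$ in a direction $(\dot\sigma,\dot z,\dot w)$ is at least

$$
L\dot\sigma^2+2\dot z^2+R^2(\dot\sigma^2+\dot z^2+\dot w^2)-2(w\dot\sigma\dot z+z\dot\sigma\dot w+\sigma\dot z\dot w).
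$$

This expression equals

$$
(w\dot\sigma-\dot z)^2+(\dot\sigma-z\dot w)^2+(\dot z-\sigma\dot w)^2+(L-1+\sigma^2+z^2)\dot\sigma^2+R^2\dot z^2+w^2\dot w^2\ \ge0 .
$$

So $F$ is convex, and so is every summand of (5).

When $y=0$, the objective is $\frac12\|x-S-Kw\|^2+\sum_j(w_j^4/4+t_j^2/2)$. Its only zero is $u^\star$, which is feasible. At $u^\star$, the gradient of $\ell$ is $-e$ in each $y_j$ and zero elsewhere, so $\lambda^\star$ is a multiplier. The critical cone is the linearized feasible cone. On directions with $\dot y=0$, the Hessian form is

$$
\|\dot x-K\dot w\|^2+\|\dot t\|^2. \tag{12}
$$

In (A), the active gradients are independent, so $\lambda^\star$ is the only multiplier. It vanishes on the active inequalities. Critical directions satisfy $|\dot w_j|\le\dot t_j$, so (12) vanishes only at zero.

In (B), the equality gradients are independent and strict complementarity is vacuous. The form (12) vanishes whenever $\dot t=0$ and $\dot x=K\dot w$.

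In (C), critical directions have $\dot w=0$, so (12) is positive definite on them. The multipliers of block $j$ are $(1+2\nu_j)e$ for the equality and $(\nu_j,\nu_j)$ for the inequalities, with $\nu_j\ge0$ arbitrary. So LICQ fails, and the multiplier is strictly complementary exactly when all $\nu_j>0$.

**Solution of one subproblem.** Write the equality multiplier of a block as $e-d$, with $d=\delta a+\eta b+\xi c$. Without its inequality terms, and up to a constant, $\psi_\rho$ is

$$
\tfrac12\|x-S-Kw\|^2+\sum_{\text{blocks}}\Big[F+\tfrac12(t-\sigma)^2-d^\top y+\tfrac\rho2\|y\|^2\Big].
$$

Its stationary points are given by $x=S+Kw$ and, in each block,

$$
t=\sigma,\qquad y=\sigma a+zb+(\xi/\rho)c,\qquad \nabla F(\sigma,z,w)+\rho(\sigma,z,0)=(\delta,\eta,0). \tag{13}
$$

Suppose such a point has $R>0$ in every block and $\lambda_i+\rho G_i<0$ for every inequality. Then the inequality terms vanish nearby.

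If the quadratic form of $W$ vanishes in some direction, then so does the form of each convex summand. The penalty gives $\dot y=0$. Next, $F_{ww}=R^2+2w^2>0$ gives $\dot w=0$, and the two squares give $\dot t=0$ and $\dot x=0$. Thus $W\succ0$, and the point is regular. By convexity it is the unique minimizer of $\psi_\rho$. The new inequality multipliers are zero, and $d^+=d-\rho y$.

**Claim (ii).** If $L=1$, $\eta=0$ and $\delta>0$, then (13) is solved by $z=w=0$ and the positive root of $(1+\rho)\sigma+\sigma^3=\delta$. In this case $d^+=(\sigma+\sigma^3)a$.

By (4), the first step has $(\delta,\eta,\xi)=(\frac35,0,\frac45)$. By induction, step $r\ge1$ has $(\delta,\eta,\xi)=(\delta_r,0,0)$. At each step $w=0$, $t=\sigma>0$ and $e^\top y=\frac35\sigma+\frac45\xi/\rho>0$. All inequalities are therefore strict and keep zero multipliers, so the preceding paragraph applies. Since $\bar\sigma_{r+1}<\delta_r<1$,

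$$
\frac{\delta_{r+1}}{\delta_r}=\frac{1+\bar\sigma_{r+1}^2}{1+\bar\sigma_{r+1}^2+\rho_r}\le\frac2{2+\rho_r}.\qquad\square
$$

### A.2 Proof of Theorem 2

Fix $r\ge1$ and write $\sigma=\bar\sigma_{r+1}$. Define the matrix $\tilde J$ by its blocks

$$
\dot x=M(\theta),\qquad\dot y=0,\qquad\dot w=-\operatorname{diag}(\omega(\theta_j)),\qquad\dot t=0.
$$

We show that, at the point (6),

$$
H\tilde J+B=0,\qquad A\tilde J+\nabla_\theta G_I=0. \tag{14}
$$

The second identity holds because $G_I=y$. Since the constraints are linear and independent of $\theta$, the first says that $\nabla_u\ell$ has zero derivative when $\theta_j$ moves at unit speed and $u$ moves along the $j$th column of $\tilde J$. We check this term by term.

The residual $x-S-Kw$ is zero. Because $w=0$, its derivative is the $j$th column of $M-D_\theta S+K\operatorname{diag}(\omega)$, which is also zero. So the first term of (5) contributes nothing. The blocks other than $j$ do not move.

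In block $j$ we have $y=\sigma a$, and (4) gives

$$
\dot\sigma=a'^\top y=0,\qquad \dot z=b'^\top y=-\omega\sigma,\qquad\dot w=-\omega.
$$

Both $t-\sigma$ and its derivative vanish. At $(\sigma,0,0)$, (11) gives $F_\sigma=\sigma+\sigma^3$ and $F_z=0$, and

$$
\dot F_\sigma=0,\qquad \dot F_z=(2+\sigma^2)\dot z-\sigma\dot w=-\omega(\sigma+\sigma^3),\qquad\dot F_w=\sigma^2\dot w-\sigma\dot z=0.
$$

The $w$-component of the gradient therefore has zero derivative. The remaining part of the $y$-component is $F_\sigma a+F_zb-e$, with derivative

$$
F_\sigma a'+\dot F_zb=(\sigma+\sigma^3)\omega b-\omega(\sigma+\sigma^3)b=0.
$$

This proves (14).

By (14), $(\tilde J,0)$ solves (3) for every $\kappa\ge0$. The matrix of (3) is nonsingular, because $A$ has full row rank and $H\succeq0$ is positive definite on $\ker A$. This proves (iii), and $\kappa=1/\rho_r$ gives (i).

For (ii), suppose $\lambda_i$ has zero derivative for some $i\ge1$. Then $u_{i+1}$ has derivative $J_i=\tilde J$. Since $\dot y=0$ and the inequality multipliers are locally zero, $\lambda_{i+1}$ also has zero derivative. Induction from $i=k$ proves (ii).

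Finally, with $\lambda_0=0$ and fixed penalties, Theorem 1 gives $x_{r+1}=S(\theta)$ identically in $\theta$. Differentiating this identity proves the last assertion. $\square$

### A.3 Proof of Theorem 3

**Invariant region.** Suppose that, in a block,

$$
0<\delta\le1,\qquad \chi:=N^2|\eta|/\delta^2\le1. \tag{15}
$$

This holds initially, because $\delta\in[\frac12,\frac7{10}]$ and $|\eta|<1/(4N^2)$. The last equation of (13) has a solution, since it is the stationarity condition of a coercive function. As $\delta>0$, this solution has $R>0$. By (11),

$$
w=\sigma z/R^2,\qquad \delta=(P+\rho)\sigma,\qquad\eta=(Q+\rho)z,
$$

where $P=L+R^2-z^2/R^2\ge L-1$ and $Q=2+R^2-\sigma^2/R^2\ge1$.

It follows that $0<\sigma\le1/25$, $|z|\le1/2$ and $|w|^3\le|\sigma z|\le1/50$. Hence $R<1$, which gives $P\le L+1$ and $Q\le3$. Therefore

$$
\frac{|w|}{\sigma}\le\frac{|z|}{\sigma^2}=\frac{|\eta|}{\delta^2}\,\frac{(P+\rho)^2}{Q+\rho}\le\frac\chi2. \tag{16}
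$$

Both inequalities thus have slack at least $\sigma/2$. At the first step, $\sigma/2\ge1/(4N)$ exceeds the initial inequality multipliers. At later steps those multipliers are zero. Since $\rho\ge1$, we have $\lambda_i+\rho G_i<0$, so Appendix A.1 identifies this point as the regular minimizer.

The update gives $\xi^+=0$, $\delta^+=P\delta/(P+\rho)$ and $\eta^+=Q\eta/(Q+\rho)$. Using $P\ge24$ and $P^2\ge16\bar\rho$, we obtain

$$
\delta^+\le\frac{L+1}{L+2}\,\delta,\qquad \chi^+=\frac{(1+\rho/P)^2}{1+\rho/Q}\,\chi\le\frac{1+\rho/6}{1+\rho/3}\,\chi\le\frac78\,\chi.
$$

So (15) persists, and $\delta,\chi\to0$. The iterates converge, and (16) gives $z=o(\sigma^2)$ and $w=o(\sigma)$. In particular, $P\to L$.

**Derivative.** For $r\ge1$ we have $\xi=0$. Freezing $d$ and using (4) gives $(\dot\delta,\dot\eta)=\omega(\eta,-\delta)$. By (11), along the run,

$$
F_{\sigma\sigma}\to L,\quad F_{zz}\to2,\quad F_{\sigma z}\to0,\quad \frac{F_{\sigma w}}\sigma\to0,\quad\frac{F_{zw}}\sigma\to-1,\quad\frac{F_{ww}}{\sigma^2}\to1.
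$$

Differentiate the last equation of (13), and divide its three rows by $\sigma$, $\sigma$ and $\sigma^2$. Since $\eta/\sigma\to0$ and $\delta/\sigma=P+\rho_r$, this yields

$$
\left(\begin{bmatrix}L+\rho_r&0&0\\0&2+\rho_r&-1\\0&-1&1\end{bmatrix}+o(1)\right)\begin{bmatrix}\dot\sigma/\sigma\\\dot z/\sigma\\\dot w\end{bmatrix}=-\omega\begin{bmatrix}0\\L+\rho_r\\0\end{bmatrix}+o(1).
$$

The displayed matrix has a bounded inverse for $\rho_r\in[1,\bar\rho]$. Thus $\dot w=-\omega(L+\rho_r)/(1+\rho_r)+o(1)$. Differentiating $x=S+Kw$ and using $w\to0$ proves (7).

**Penalty rule.** For $r\ge1$, the inequality components of $s_{r+1}$ vanish. In each block, with subscripts now denoting iterations,

$$
\|y_{r+1}\|\le2\sigma_{r+1}\le2\delta_r/\rho_r\le2(L+1)\|y_r\|/\rho_r .
$$

Hence $\|s_{r+1}\|\le2(L+1)\|s_r\|/\rho_r$. After the first step, the penalty can increase only when $\rho_r<2(L+1)/\kappa_{\rm dec}$. By induction,

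$$
\rho_r\le\tau\max\{\rho_0,\,2(L+1)/\kappa_{\rm dec}\},
$$

provided the right side is at most $\bar\rho$. This holds for large $\bar\rho$, because $L=O(\sqrt{\bar\rho})$. $\square$

### A.4 Proof of Theorem 4

The argument uses a family of curves, as in existence proofs for regular stratifications (Loi, 1998). We need four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(F1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic subset of $\mathbb R^p$ with empty interior is nowhere dense and has dimension less than $p$.
- **(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(F3)** Given finitely many semialgebraic sets and functions, there is a compatible cylindrical cell decomposition on whose cells the functions are $C^1$ and have constant sign.
- **(F4)** A semialgebraic function of $q\in(0,\infty)$ is either eventually zero or asymptotic to $c_0q^\gamma$ as $q\to\infty$, with $c_0\ne0$ and $\gamma\in\mathbb Q$.

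**Lemma 1.** Let $\mathcal V\subset\mathbb R^p$ be an open ball, and let $f_1,\dots,f_m:\mathcal V\times(0,\infty)\to\mathbb R$ be semialgebraic. There exist $\theta\in\mathcal V$ and $T,C>0$ such that, for all $q>T$, each $f_i$ is $C^1$ near $(\theta,q)$ and $\|\partial_\theta f_i(\theta,q)\|\le C|f_i(\theta,q)|$.

*Proof.* Apply (F3) to the $f_i$, and then to their partial derivatives, with $q$ as the last coordinate. Take the top cell above an open cell in $\mathcal V$. It contains a product $\mathcal V'\times(T,\infty)$, with $\mathcal V'$ a ball, on which each $f_i$ is $C^1$ and each $f_i$ and $\partial_{\theta_j}f_i$ has constant sign. Functions that vanish on this product satisfy the claim.

Let $f$ be one of the other functions, and fix $j$. Let $Z$ be the semialgebraic set of $\theta\in\mathcal V'$ for which $|\partial_{\theta_j}f/f|\to\infty$ as $q\to\infty$. By (F4), this ratio is eventually bounded at every other $\theta\in\mathcal V'$.

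Suppose $Z$ contains a segment parallel to the $j$th axis. For distinct points $\theta,\theta'$ on it, constancy of sign and Fatou's lemma give

$$
\Big|\log\frac{f(\theta',q)}{f(\theta,q)}\Big|=\int_{[\theta,\theta']}\Big|\frac{\partial_{\theta_j}f}{f}\Big|\longrightarrow\infty .
$$

The exponents of $f(\theta,\cdot)$ and $f(\theta',\cdot)$ in (F4) are then different. This gives an injection from a segment into $\mathbb Q$, which is impossible. So $Z$ is nowhere dense. Choose $\theta$ outside the finitely many such sets, and enlarge $T$. $\square$

**Proof of the theorem.** Discard the lower-dimensional set near which $u^\star$ or $\hat\lambda$ is not $C^1$. At a regular point, let $\Delta$ be the left side of (8), and let $\Gamma$ be the factor multiplying $C(\theta)$. By (F1), the regular points form a semialgebraic set, on which $\Delta$ and $\Gamma$ are semialgebraic.

Let $Z$ be the set of $\theta$ such that, for every $q>0$, some regular point over $\theta$ has $\Delta>q\Gamma$. This set is semialgebraic, and (8) holds outside it. It suffices to show that $Z$ contains no ball.

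Suppose it contains a ball $\mathcal V$. By (F2), choose such regular points semialgebraically, as $(\lambda,\rho,u)(\theta,q)$. Apply Lemma 1 to $\rho$ and to the coordinates of $u-u^\star$ and $\lambda-\hat\lambda$. At the resulting $\theta$ and for $q>T$, differentiate the identity $\nabla_u\psi_\rho=0$ along the selection. By (2),

$$
\partial_\theta[u(\theta,q)]=J+E\,\partial_\theta\lambda+E(\lambda^+-\lambda)\frac{\partial_\theta\rho}{\rho}.
$$

Rearranging gives

$$
J+E\,D_\theta\hat\lambda-D_\theta u^\star=\partial_\theta(u-u^\star)-E\,\partial_\theta(\lambda-\hat\lambda)-E(\lambda^+-\lambda)\frac{\partial_\theta\rho}\rho .
$$

Lemma 1 bounds the norm of the right side by $C\Gamma$, with $C$ independent of $q$. Thus $q\Gamma<\Delta\le C\Gamma$ for all $q>T$, which is impossible once $q>C$. $\square$

### A.5 Proof of Corollary 1

Convexity gives $H\succeq0$, so $\rho A^\top A\preceq W$. Hence $EE^\top=W^{-1}A^\top AW^{-1}\preceq W^{-1}/\rho$, and

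$$
\|E_r\|\le(\rho_r\mu_r)^{-1/2}. \tag{17}
$$

We also use the dual description of ALM (Rockafellar, 1976). Let $g(\lambda)=\inf_u(\ell+\lambda^\top G)$ for multipliers with nonnegative inequality components. Stationarity shows that $u_{r+1}$ attains $g(\lambda_{r+1})$. Moreover, $G(u_{r+1},\theta)-s_{r+1}$ lies in $\mathcal D$ and is orthogonal to $\lambda_{r+1}$. Consequently,

$$
g(\lambda_{r+1})=\ell(u_{r+1},\theta)+\lambda_{r+1}^\top s_{r+1},\qquad g(\lambda)\le g(\lambda_{r+1})+(\lambda-\lambda_{r+1})^\top s_{r+1}. \tag{18}
$$

**Claim (i).** Since $\lambda^\star$ maximizes $g$, (18) gives $(\lambda^\star-\lambda_{r+1})^\top(\lambda_{r+1}-\lambda_r)\ge0$. Thus $\|\lambda_{r+1}-\lambda_r\|\le\|\lambda_r-\lambda^\star\|$. Now apply (8) with $\hat\lambda=\lambda^\star$, and use (17).

**Claim (ii).** Put $\beta_r=\|\lambda_{r+1}-\lambda_r\|/\sqrt{\rho_r}$. For $r\ge1$, (18) gives $g(\lambda_{r+1})\ge g(\lambda_r)+\beta_r^2$. Weak duality bounds $g$ by $\ell(u^\star,\theta)$, so $\beta_r\to0$. Therefore

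$$
\frac{\|\lambda_{r+1}\|}{\sqrt{\rho_r}}\le\frac{\|\lambda_0\|}{\sqrt{\rho_r}}+\sum_{k=0}^r\tau^{-(r-k)/2}\beta_k\longrightarrow0 .
$$

It follows that $s_{r+1}\to0$ and $\lambda_{r+1}^\top s_{r+1}\to0$. By (18), $\limsup_r\ell(u_r,\theta)\le\ell(u^\star,\theta)$. Strong convexity makes $(u_r)$ bounded, and every cluster point is feasible and optimal. So $u_r\to u^\star$.

Strong convexity also bounds $\mu_r$ away from zero. By (17), the right side of (8) with $\hat\lambda=0$ tends to zero.

**Claim (iii).** The matrix $H$ is constant along the run, and $A$ takes finitely many values. For each value, $H+\rho A^\top A$ is nondecreasing in $\rho$ and has the same kernel for all $\rho>0$. Regularity therefore bounds $\mu_r$ away from zero. Apply (17) and (8) with $\hat\lambda=0$. $\square$

### A.6 Verification of Remark 3

Let $r\ge1$ and $\sigma=\bar\sigma_{r+1}$. Differentiating (13) at $(\sigma,0,0)$ gives

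$$
\frac{\partial\sigma}{\partial\delta}=\frac1{1+\rho_r+3\sigma^2},\qquad\frac{\partial z}{\partial\eta}=\frac\sigma{\delta_r},\qquad\frac{\partial w}{\partial\eta}=\frac1{\delta_r}.
$$

The other derivatives of $(\sigma,z,w)$ with respect to $(\delta,\eta,\xi)$ vanish, and $\partial y/\partial\xi=c/\rho_r$. So $\|E_r\|\asymp1/\delta_r$. Also $\|\lambda_{r+1}-\lambda_r\|\le\|\lambda_r-\lambda^\star\|=\sqrt p\,\delta_r$, which proves the first estimate.

The quadratic form of $W$ is

$$
\|\dot x-K\dot w\|^2+\rho_r\|\dot y\|^2+\sum_j\Big[(1+3\sigma^2)\dot\sigma_j^2+(1+\sigma^2)\dot z_j^2+(\dot z_j-\sigma\dot w_j)^2+(\dot t_j-\dot\sigma_j)^2\Big].
$$

Up to a constant, it dominates $\|\dot x-K\dot w\|^2+\|\dot y\|^2+\|\dot t\|^2+\sigma^2\|\dot w\|^2$, and hence $\sigma^2\|\dot u\|^2$. It equals $\sigma^2\|\dot w\|^2$ when $\dot y=0$, $\dot t=0$ and $\dot x=K\dot w$. Thus $\mu_r\asymp\sigma^2$. For a constant penalty, $\sigma\asymp\delta_r$, which proves the second estimate. $\square$

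### A.7 Proof of Proposition 1

The multipliers stay nonnegative, so each subproblem is strictly convex and has a positive minimizer $u=u_{r+1}$. Put $m_r=1+2\lambda_r$. Stationarity and its derivative give

$$
u=\theta/m_{r+1},\qquad \lambda_{r+1}=\lambda_r+\rho_ru^2,\qquad J_r=(m_{r+1}+4\rho_ru^2)^{-1}.
$$

Since $\rho_ru^2\le\lambda_{r+1}$, we have $1/(3m_{r+1})\le J_r\le1/m_{r+1}$. As $s_{r+1}=u^2$, this is the second pair of bounds.

Next, $(m_{r+1}-m_r)m_{r+1}^2=2\rho_r\theta^2$ and $0<m_r\le m_{r+1}$. Therefore

$$
2\rho_r\theta^2\le m_{r+1}^3-m_r^3\le6\rho_r\theta^2 .
$$

Summing from $m_0=1$ gives the first pair of bounds. $\square$
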